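# High-Dimensional Semidefinite Feasibility: Restarted Mirror Prox Is Optimal among Deterministic Methods down to Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many applications of a normalized linear map $A$ and its adjoint a deterministic algorithm needs to solve an $n\times n$ matrix inequality $A^*y\succ0$, or to certify that it is nearly infeasible. Yu, Kılınç-Karzan and Carbonell obtained the rates $O(\sqrt{\log n}/\rho(A))$ and $O(\sqrt{\log n}/\epsilon)$ from Mirror Prox, where $\rho(A)$ is the margin. We determine how far these rates can be improved when the margin is small and $n$ exceeds a fixed polynomial in its inverse and in $\log(1/\epsilon)$. If $\rho(A)\ge\rho$, finding a solution takes $\Theta(\min\{\sqrt{\log n}/\rho,\rho^{-2}\})$ queries. If $\rho(A)\le-\rho$ and $n^{-O(1)}\le\epsilon\le\rho/2$, finding an $\epsilon$-certificate takes
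$$\Theta\Big(\min\Big\{\frac{\sqrt{\log n}}{\rho},\frac1{\rho^2}\Big\}\log\frac\rho\epsilon\Big)$$
queries. Thus the dimension factor must be paid again each time the residual is halved. For smaller $\epsilon$, our upper and lower bounds differ by a factor $O(\sqrt{\log\log(1/\epsilon)})$.

## 1. Introduction

Let $A:\mathbb S^n\to\mathbb R^m$ be a linear map on symmetric matrices. We call $A$ *normalized* if $\|A^*y\|\le\|y\|$ for all $y$, where $\|\cdot\|$ is the spectral norm of a matrix or the Euclidean norm of a vector. For the semidefinite cone, the *Conic Dual Feasibility Problem* (CDFP) asks for $y$ with
$$A^*y\succ0, \tag{1}$$
and the *Conic Alternative Problem* (CAP) asks for $X$ with
$$AX=0,\qquad X\in\Delta:=\{X\succeq0:\operatorname{Tr}X=1\}. \tag{2}$$
Exactly one of the two is solvable. An *$\epsilon$-certificate* is a matrix $X\in\Delta$ with $\|AX\|\le\epsilon$. The *margin*
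$$\rho(A):=\max_{\|y\|=1}\lambda_{\min}(A^*y)$$
is positive exactly when (1) is solvable. Diagonal instances are the linear classification problems of the perceptron literature.

Yu, Kılınç-Karzan and Carbonell (2014) treat both problems by running Mirror Prox on one bilinear saddle point problem. They solve (1) in $O(\sqrt{\log n}/\rho(A))$ iterations and find an $\epsilon$-certificate in $O(\sqrt{\log n}/\epsilon)$ iterations. They point out that the second bound cannot be compared with that of the iterated smooth perceptron–von Neumann method (ISPVN), which converges linearly when $\rho(A)<0$ but pays a factor $\sqrt n$. This leaves open the true trade-off between $n$, $\rho(A)$ and $\epsilon$.

A simple restart combines the advantages of the two methods: it halves the residual in $O(\sqrt{\log n}/|\rho(A)|)$ iterations. One might hope for more. The logarithm measures the initial distance to a solution in relative entropy, so a better algorithm might pay for it only once, or not at all.

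We show that neither hope can be realized by a deterministic algorithm on the semidefinite cone in high dimension. At every inverse-polynomial accuracy, the better of restarted Mirror Prox and the restarted perceptron is optimal up to a constant factor. The lower bound allows arbitrary queries and unlimited computation between them. It already applies when $n$ is about $|\rho(A)|^{-1-\gamma}$, for any fixed $\gamma>0$. Theorem 3 gives the precise statement.

## 2. Related Work

Table 1 lists the bounds. We write $\rho=|\rho(A)|$, $r=\max\{\rho,\epsilon\}$ and $K=1+\log_2(r/\epsilon)$.

| | Solution of (1) | $\epsilon$-certificate |
|---|---|---|
| von Neumann (Dantzig, 1992; Epelman & Freund, 2000) | $O(\rho^{-2})$ | $O(\min\{\epsilon^{-2},\rho^{-2}\log\frac1\epsilon\})$ |
| ISPVN (Soheili & Peña, 2013) | $O(\frac{\sqrt n}{\rho}\log\frac1\rho)$ | $O(\frac{\sqrt n}{r}\log\frac1\epsilon)$ |
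| Mirror Prox (Yu et al., 2014) | $O(\frac{\sqrt{\log n}}{\rho})$ | $O(\frac{\sqrt{\log n}}{\epsilon})$ |
| Euclidean lower bound | $\Omega(1/\rho)$ | $\Omega(K/r)$ |
| **This paper** | $\Theta(\min\{\frac{\sqrt{\log n}}{\rho},\frac1{\rho^2}\})$ | $\Theta(K\min\{\frac{\sqrt{\log n}}{r},\frac1{r^2}\})$ |

*Table 1. The first three rows are as listed by Yu et al. The last row concerns deterministic algorithms on the semidefinite cone, under the hypotheses of Theorem 3 and with $\epsilon\ge n^{-O(1)}$.*

The first line of related work concerns diagonal instances. Kornowski and Shamir (2024) proved a lower bound of $\tilde\Omega(\rho^{-2/3})$ matrix-vector products, and Karmarkar, O'Carroll and Sidford (2026) matched it up to logarithms. Wu and Fang (2026) obtained the same exponent against randomized algorithms for the saddle point gap. In particular, no diagonal instance of polynomial size can give our bound. For games between two simplices, Tsuchiya (2026) showed that logarithmically many queries are needed at constant accuracy.

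The second line concerns other domains. The Euclidean row of Table 1 comes from the classical lower bounds for linear equations (Nemirovski, 1992), which embed in (2) through the second order cone. Dereziński, Epperly and Meyer (2026) prove such bounds for randomized linear solvers. To our knowledge, this row was the best published lower bound for our problem, and it does not grow with $n$. Guzmán and Nemirovski (2015) treat general smooth objectives on Schatten balls, where the oracle reveals less than it does here. Su, Vlatakis-Gkaragkounis and Xiong (2026) give lower bounds for particular matrix Mirror Prox iterations.

We borrow several ideas. Restarting to obtain linear convergence is standard (Gilpin, Peña & Sandholm, 2012; Soheili & Peña, 2013), and we claim no novelty for Theorem 1. Our resisting oracle is a damped matrix version of the Kornowski–Shamir chain, whose links are Gaussian vectors projected away from the queries. Obtaining a logarithm by repeatedly shrinking a surviving set is a familiar device, used for example by Tsuchiya. Prescribed compressions of a matrix are the subject of higher-rank numerical ranges (Choi, Kribs & Życzkowski, 2006). The split into large and small coordinates in Lemma 2 is in the spirit of Montgomery-Smith (1990). The new ingredient is the random matrix sequence of Lemmas 1 and 2.

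## 3. Notation and Preliminaries

We write $\langle X,X'\rangle=\operatorname{Tr}(X^TX')$ and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. For matrices $Z_1,\dots,Z_m$ and $b\in\mathbb R^m$, let $Z(b)=\sum_tb_tZ_t$. For a matrix or column vector $W$, let
$$\mathcal S(W)=\begin{bmatrix}0&W^T\\W&0\end{bmatrix}.$$
Its extreme eigenvalues are $\pm\|W\|$.

A *query* is any pair $(X,y)\in\mathbb S^n\times\mathbb R^m$, and its answer is $(AX,A^*y)$. A deterministic algorithm chooses its queries and its output as Borel functions of the previous answers. It knows $m,n,\rho$ and $\epsilon$. We consider two worst-case query complexities, each taken over all $m$ and all normalized maps with the stated margin:

- $T^+(n,\rho)$ is the complexity of solving (1) when $\rho(A)\ge\rho>0$.
- $T^-(n,\rho,\epsilon)$ is the complexity of finding an $\epsilon$-certificate when $\rho(A)\le-\rho\le0$.

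Throughout, $n\ge2$, $\rho\le1$, $0<\epsilon\le1$, and
$$r=\max\{\rho,\epsilon\},\qquad K=1+\log_2\frac r\epsilon,\qquad M(n,\delta)=\min\Big\{\frac{\sqrt{\log n}}{\delta},\frac1{\delta^2}\Big\}.$$

We use two standard facts (Davidson & Szarek, 2001; Vershynin, 2018) and one consequence of them.

- **(G1)** Let a $p\times q$ matrix, $p\ge q$, have independent $N(0,1)$ entries. Each of the events $\sigma_{\max}>\sqrt p+\sqrt q+t$ and $\sigma_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.
- **(G2)** The unit sphere of $\mathbb R^m$ has a $\frac12$-net of size at most $5^m$, on which every seminorm attains half of its maximum. It has a $\frac14$-net of size at most $9^m$, on pairs from which every bilinear form attains half of its maximum.
- **(G3)** Let $B_1,B_2,\dots$ be at most $m$ independent matrices as in (G1), with $p\ge d\ge m$. With probability at least $1-e^{-d}$, we have $\|B(b)\|\le10\sqrt p\,\|b\|$ for all $b$.

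To obtain (G3), apply (G1) with $t=3\sqrt p$ at each point of a $\frac12$-net.

## 4. Restarted Mirror Prox

For a normalized map, Mirror Prox with the matrix entropy returns a solution of (1) or a $\delta$-certificate after $O(\sqrt{\log n}/\delta)$ queries (Nemirovski, 2004; Yu et al., 2014, Theorems 1–3 and Section 6.2). The perceptron does the same after $O(\delta^{-2})$ queries. Let $\mathrm{Basic}(A,\delta)$ denote the cheaper of the two.

**Algorithm 1** (for $\rho(A)\le-\rho$)

1. Set $X=\mathrm{Basic}(A,r)$.
2. Repeat the following $\lceil\log_2(r/\epsilon)\rceil$ times.
   - Compute $e=AX$, and stop if $e=0$.
   - Define $\hat A(\cdot)=\frac12\big(A(\cdot)+\rho\operatorname{Tr}(\cdot)\,e/\|e\|\big)$ and compute $X'=\mathrm{Basic}(\hat A,\rho/4)$.
   - Replace $X$ by $(\rho X+\|e\|X')/(\rho+\|e\|)$.
3. Return $X$.

**Theorem 1.** *We have $T^+(n,\rho)\le C\,M(n,\rho)$ and $T^-(n,\rho,\epsilon)\le C\,K\,M(n,r)$.*

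All proofs are in the appendix.

## 5. Lower Bounds for Semidefinite Feasibility Problems

Fix positive integers $L,k,J$ and put
$$\tau=kL,\qquad m=J\tau,\qquad\theta=2^{-1/\tau}.$$
Here $L$ plays the role of $\log n$, $J$ is the number of halvings of the residual, and $\tau$ is the cost of each halving. To $v\in\mathbb R^m$ we associate $b\in\mathbb R^m$ by
$$b_t=v_t-\theta v_{t+1},\qquad\text{with } v_t=0\text{ for }t>m. \tag{3}$$

Up to scaling, the hard instance has the form $A^*y=av_1I-D(b)$, where $v$ lists the coordinates of $y$ in a hidden basis. Each query reveals one more matrix $D_t$. In the classical construction $\|D(b)\|\approx\|b\|$. A slowly varying $v$ has $\|b\|\approx\|v\|/\tau$, so the margin is about $-1/\tau$.

We need to enlarge $\|D(b)\|$ by a factor $\sqrt L$ for all slowly varying $v$. We must not enlarge it for oscillating $v$, since that would increase the norm of $A$. Finally, $D_t$ must be unpredictable from the earlier matrices.

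### 5.1. Nested Gaussian Matrices

Call a sequence of random symmetric matrices $G_1,\dots,G_m$, adapted to a filtration $(\mathcal F_t)$, *$d$-flat* if the following holds. Given $\mathcal F_{t-1}$, the matrix $G_t$ is centered Gaussian, and $\langle G_t,X\rangle$ has variance at most $\|X\|_F^2/d$ for every symmetric $X$.

A *pattern* consists of disjoint intervals $I_1<\dots<I_\ell$ of $\{1,\dots,m\}$, called windows, and vectors $\psi_{s,1},\dots,\psi_{s,\kappa_s}\in\mathbb R^m$ for each window, where $\kappa_s\ge1$. These vectors are nonzero, pairwise orthogonal, supported in $I_s$ and of norm at most 1. Write $z_s(b)=(\langle\psi_{s,i},b\rangle)_{i\le\kappa_s}$. A pattern is declared to be of one of two types, which determines its seminorm $N$:

- A *ball pattern* has $N(b)=\sum_s\|z_s(b)\|$.
- A *scalar pattern* has all $\kappa_s=1$ and $N(b)=\max_j|\sum_{s\le j}z_s(b)|$.

**Lemma 1.** *For every pattern and every integer $d\ge m$, there is a $d$-flat sequence $G_1,\dots,G_m$ of order at most $d\prod_s(34\kappa_s^2)$ such that, with probability at least $1-3\ell^2e^{-d/2}$,*
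$$\big|\,\|G(b)\|-\tfrac12N(b)\,\big|\le C\|b\|\qquad\text{for all }b\in\mathbb R^m.$$

After each window, we pass to a subspace on which the combinations $G(\psi_{s,i})$ have a prescribed form, and we draw all later matrices inside it. The prescribed parts add up across windows. The remaining parts decay geometrically along the nested subspaces, so the error does not grow with $\ell$. The factor by which a window increases the order does not depend on its length. This is why the result holds for polynomial $n$.

### 5.2. Obtaining a Margin in Every Direction

A negative margin is a condition on all directions $y$, including those spread over all $J$ halvings. A direct sum over a small family of patterns covers them.

**Lemma 2.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. If $d\ge C_1m$ is an integer and $n\ge d\,(C_1(1+J/L))^{3L}$, there is a $(d/2)$-flat sequence $Z_1,\dots,Z_m\in\mathbb S^n$ such that, with probability at least $3/4$, for all $v,b$ related by (3):*

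*(a) $\|Z(b)\|\le C_1\|v\|$ and $\|Z_m\|\le C_1$;*

*(b) $\lambda_{\max}(Z(b))\ge c_1\big(\|b\|+\sqrt{L/\tau}\,|v_1|+\frac{\sqrt L}{\tau}\|v\|\big)$.*

### 5.3. Two Indistinguishable Instances

Flatness lets us project each $Z_t$ away from the first $t$ queries at negligible cost. Changing the last link of the chain then changes the sign of the margin.

**Theorem 2.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $m=JkL$ and $n\ge m\,(C_0(1+J/L))^{3L}$. For every deterministic algorithm making fewer than $m$ queries, there are normalized maps $A_+,A_-:\mathbb S^n\to\mathbb R^m$ on which it receives identical answers, and which satisfy*
$$\rho(A_-)\le-\frac{c_0}{k\sqrt L},\qquad\rho(A_+)\ge\frac{c_0\,2^{-J}}{k\sqrt L}.$$

### 5.4. Query Complexity

Choosing $L,k,J$ in terms of $n,\rho,\epsilon$ gives the main result.

**Theorem 3.** *For each $\gamma\in(0,1]$ there are $c_\gamma,C_\gamma>0$ such that the following hold.*

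*(a) If $r\le c_\gamma$ and $n\ge(2K)^{C_\gamma}r^{-1-\gamma}$, then*
$$T^-(n,\rho,\epsilon)\ge c_\gamma K\min\Big\{\frac{\sqrt\Lambda}{r},\frac1{r^2}\Big\},\qquad\Lambda=\frac{\log n}{\log(2+K/\log n)}.$$

*(b) If in addition $\epsilon\ge n^{-p}$, then $T^-(n,\rho,\epsilon)=\Theta(K\,M(n,r))$, with constants depending only on $\gamma$ and $p$.*

*(c) If $0<\rho\le c_\gamma$ and $n\ge2^{C_\gamma}\rho^{-1-\gamma}$, then $T^+(n,\rho)=\Theta(M(n,\rho))$, with constants depending only on $\gamma$.*

Part (c), and part (b) with $\rho=0$, show that in these dimensions both semidefinite rates of Yu et al. are optimal for deterministic algorithms whenever they improve on the perceptron. Letting $n\to\infty$ in (a) shows that $\rho^{-2}\log(\rho/\epsilon)$ is the best deterministic linear-convergence bound that does not involve $n$.

## 6. Conclusions

For deterministic algorithms on high-dimensional semidefinite cones, the costs of dimension, margin and accuracy multiply, at every inverse-polynomial accuracy. Our characterization falls short of being tight when $\epsilon$ is smaller than every fixed power of $1/n$. There Theorems 1 and 3 differ by a factor $O(\sqrt{\log(2+K/\log n)})$, and we do not know which is closer to the truth. We make no claim about randomized algorithms.

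## Appendix: Proofs

### Proof of Theorem 1

We first recall the perceptron bound. Start from $y_0=0$. While $A^*y_t\not\succ0$, take a unit vector $x_t$ with $x_t^T(A^*y_t)x_t\le0$ and set $y_{t+1}=y_t+A(x_tx_t^T)$. Then $\|y_t\|^2\le t$, so the average of the first $t$ matrices $x_ix_i^T$ is a $t^{-1/2}$-certificate.

For $X\in\Delta$ and unit $y$, we have $\|AX\|\ge\langle A^*y,X\rangle\ge\lambda_{\min}(A^*y)$. Hence
$$\|AX\|\ge\rho(A)\qquad\text{for all }X\in\Delta. \tag{4}$$
If $\rho(A)\ge\rho>0$, then $\mathrm{Basic}(A,\rho/2)$ must therefore solve (1).

Now let $\rho(A)\le-\rho$. Step 1 returns an $r$-certificate, which suffices if $\epsilon\ge\rho$. Suppose $\epsilon<\rho$. The support function of $A(\Delta)$ is $\lambda_{\max}(A^*y)\ge\rho\|y\|$, so $A(\Delta)$ contains $-\rho e/\|e\|$. Thus the normalized map $\hat A$ vanishes somewhere on $\Delta$, and $X'$ is a $\rho/4$-certificate for it. The new residual has norm $2\|e\|\,\|\hat AX'\|/(\rho+\|e\|)\le\|e\|/2$. Each query to $\hat A$ costs one query to $A$. ∎

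### Proof of Lemma 1

**Construction.** Put $g_s=\kappa_s+1$ and $\Gamma_s=\mathcal S(z_s(b))$ for a ball pattern. Put $g_s=1$ and $\Gamma_s=z_s(b)$ for a scalar pattern. In both cases $\Gamma_s$ has order $g_s$. Define
$$n_\ell=d\,g_1\cdots g_\ell,\qquad n_{s-1}=(1+16\kappa_s)\,n_s.$$
Then $n_0\le d\prod_s(34\kappa_s^2)$.

For $t\in I_s$, let $W_t$ be a $16\kappa_sn_s\times n_s$ matrix with $N(0,1/(16\kappa_sn_s))$ entries. All entries of all these matrices are independent. For $x$ supported in $I_s$, write $W(x)=\sum_{t\in I_s}x_tW_t$. Let $f_{s,i}=\psi_{s,i}/\|\psi_{s,i}\|$, and set
$$F_s=[\,W(f_{s,1})\ \cdots\ W(f_{s,\kappa_s})\,],\qquad\Sigma_s=\tfrac12\operatorname{Diag}(\|\psi_{s,i}\|)_i\otimes I_{n_s}.$$
The matrix $F_s$ has size $16\kappa_sn_s\times\kappa_sn_s$ and independent entries. By (G1) with $t=\sqrt{\kappa_sn_s}$, we have $\sigma_{\min}(F_s)\ge\frac12$ except with probability $e^{-d/2}$. When this holds, put
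$$O_s=F_s(F_s^TF_s)^{-1}\Sigma_s+O_s'\big(I-\Sigma_s(F_s^TF_s)^{-1}\Sigma_s\big)^{1/2},$$
where $O'_s$ is an isometry from $\mathbb R^{\kappa_sn_s}$ into $(\operatorname{range}F_s)^\perp$, chosen as a Borel function of $F_s$. The square root exists because $\|\Sigma_s\|\le\frac12$. We have
$$O_s^TO_s=I,\qquad O_s^TF_s=\Sigma_s. \tag{5}$$
If $\sigma_{\min}(F_s)<\frac12$, let $O_s$ be a fixed isometry.

Define an isometry $U_s:\mathbb R^{g_s}\otimes\mathbb R^{n_s}\to\mathbb R^{n_{s-1}}$ by
$$U_s=\begin{bmatrix}I_{n_s}&0\\0&O_s\end{bmatrix}\ \text{(ball)},\qquad U_s=\frac1{\sqrt2}\begin{bmatrix}I_{n_s}\\O_s\end{bmatrix}\ \text{(scalar)}.$$
Let $V_0=I_{n_0}$ and $V_s=V_{s-1}(I_{g_1\cdots g_{s-1}}\otimes U_s)$. Thus $V_s$ embeds $\mathbb R^{g_1}\otimes\dots\otimes\mathbb R^{g_s}\otimes\mathbb R^{n_s}$ isometrically in $\mathbb R^{n_0}$. Finally, set
$$G_t=V_{s-1}\big(I_{g_1\cdots g_{s-1}}\otimes\mathcal S(W_t)\big)V_{s-1}^T\qquad(t\in I_s),$$
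and $G_t=0$ outside the windows.

**Flatness.** Let $\mathcal F_t$ be generated by the $W_i$ with $i\le t$. For $t\in I_s$, the matrix $V_{s-1}$ is $\mathcal F_{t-1}$-measurable, so $G_t$ is conditionally centered Gaussian. We have $\langle G_t,X\rangle=\langle\mathcal S(W_t),X'\rangle$, where $X'$ is the sum of the $g_1\cdots g_{s-1}$ diagonal blocks of $V_{s-1}^TXV_{s-1}$. The conditional variance is at most
$$\frac{2\|X'\|_F^2}{16\kappa_sn_s}\le\frac{g_1\cdots g_{s-1}}{n_\ell}\|X\|_F^2\le\frac{\|X\|_F^2}{d}.$$

**The good event.** Put $\Pi_j=V_jV_j^T$ and $\Pi_{\ell+1}=0$. These projectors decrease with $j$. For $s\le j\le\ell$ we have $\Pi_j=V_s(I\otimes P_{s,j})V_s^T$, where $P_{s,j}$ is a projector on $\mathbb R^{n_s}$ of rank $g_{s+1}\cdots g_jn_j$. Since $g_i/(1+16\kappa_i)\le\frac14$, this rank lies between $d$ and $4^{-(j-s)}n_s$.

Let $b_s$ denote the restriction of $b$ to $I_s$ (in this proof only). Split it as $b_s=b_s'+b_s''$, with $b_s'$ in the span of the $f_{s,i}$ and $b_s''$ orthogonal to that span. The family of all matrices $W(b_s'')$ is independent of $F_1,\dots,F_\ell$, and the latter determine every $O_s$ and $P_{s,j}$. We apply (G3) to each window, and then, conditionally on $F_1,\dots,F_\ell$, to each pair $s\le j$. This gives, for all $b$ and all $x$ supported in $I_s$,
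$$\|W(x)\|\le10\|x\|,\qquad\|(I_{\kappa_s}\otimes P_{s,j})\,O_s^TW(b_s'')P_{s,j}\|\le10\cdot2^{-(j-s)}\|b_s\|. \tag{6}$$
For the second bound, note that in orthonormal bases the matrix is Gaussian of size $\kappa_sq\times q$, where $q=\operatorname{rank}P_{s,j}$. With probability at least $1-3\ell^2e^{-d/2}$, all instances of (5) and (6) hold. We assume this from now on.

**A summation inequality.** Say that a symmetric matrix $H$ has *level $j$*, for $1\le j\le\ell+1$, if $H=\Pi_{j-1}H\Pi_{j-1}$ and $\Pi_jH\Pi_j=0$. If $H_j$ has level $j$ for each $j$, then
$$\Big\|\sum_jH_j\Big\|\le2\Big(\sum_j\|H_j\|^2\Big)^{1/2}. \tag{7}$$
Indeed, put $Q_j=\Pi_{j-1}-\Pi_j$. Then $H_j=Q_jH_j+(Q_jH_j\Pi_j)^T$. The $Q_j$ have orthogonal ranges, so $\|\sum_jQ_jB_j\|^2\le\sum_j\|B_j\|^2$ for any matrices $B_j$. Applying this twice proves (7).

**The prescribed part.** By (5), $O_s^TW(b_s')=\frac12z_s(b)\otimes I_{n_s}$. For both types of pattern, it follows that $U_s^T\mathcal S(W(b_s'))U_s=\frac12\Gamma_s\otimes I_{n_s}$. Hence
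$$\Pi_sG(b_s')\Pi_s=\tfrac12Y_s,\qquad Y_s:=V_s(I_{g_1\cdots g_{s-1}}\otimes\Gamma_s\otimes I_{n_s})V_s^T.$$
The difference $G(b_s')-\frac12Y_s$ has level $s$ and norm at most $20\|b_s\|$. By (7), these differences sum to a matrix of norm at most $40\|b\|$.

We next compute $\|\sum_sY_s\|$. For $0\le j\le\ell$, the range of $\Pi_j-\Pi_{j+1}$ equals $V_j(\mathbb R^{g_1}\otimes\dots\otimes\mathbb R^{g_j}\otimes\mathcal E_j)$. Here $\mathcal E_j=(\operatorname{range}U_{j+1})^\perp\ne\{0\}$ for $j<\ell$, and $\mathcal E_\ell=\mathbb R^{n_\ell}$. On this range $Y_s$ vanishes if $s>j$, and it acts as $\Gamma_s$ on the $s$-th tensor factor if $s\le j$. The eigenvalues of $\sum_sY_s$ there are thus all sums of one eigenvalue from each of $\Gamma_1,\dots,\Gamma_j$. Maximizing over $j$ gives $\|\sum_sY_s\|=N(b)$.

**The remaining part.** Let $R_s=G(b_s'')$, so that $R_s=\Pi_{s-1}R_s\Pi_{s-1}$ and $\|R_s\|\le10\|b_s\|$. For $s\le j\le\ell$, the range of $U_s(I\otimes P_{s,j})$ lies in that of $\operatorname{Diag}(P_{s,j},\,O_s(I\otimes P_{s,j}))$. Therefore (6) gives $\|\Pi_jR_s\Pi_j\|\le10\cdot2^{-(j-s)}\|b_s\|$. Write
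$$R_s=\sum_{h=0}^{\ell+1-s}R_{s,h},\qquad R_{s,h}=\Pi_{s+h-1}R_s\Pi_{s+h-1}-\Pi_{s+h}R_s\Pi_{s+h}.$$
The matrix $R_{s,h}$ has level $s+h$ and norm at most $40\cdot2^{-h}\|b_s\|$. For fixed $h$, (7) gives $\|\sum_sR_{s,h}\|\le80\cdot2^{-h}\|b\|$. Summing over $h$ yields $\|\sum_sR_s\|\le160\|b\|$.

Altogether $\|G(b)-\frac12\sum_sY_s\|\le200\|b\|$, which proves the lemma. ∎

### Proof of Lemma 2

We use the following *cutting rule*. A sequence of numbers in $[0,\mu]$ with sum at most $L\mu$ can be cut into at most $L$ consecutive groups, each with sum at most $2\mu$. To see this, close a group as soon as its sum reaches $\mu$. If $L$ groups have been closed, only zeros remain, and we append them to the last group.

**Phases.** Consider the $L$ offsets $o\in\{1,1+k,\dots,1+(L-1)k\}$. For a given offset and $1\le j\le J$, put $t_j=o+(j-1)\tau$, and call $[t_j,t_j+\tau)\cap\{1,\dots,m\}$ the $j$-th *phase*. Let $\varphi_j\in\mathbb R^m$ have entries $\theta^{t-t_j}/\sqrt\tau$ on this phase and zeros elsewhere. Then $0<\|\varphi_j\|\le1$. Telescoping (3) gives
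$$\beta_j:=\langle\varphi_j,b\rangle=\frac{v_{t_j}-\frac12v_{t_j+\tau}}{\sqrt\tau}.$$
Writing $v^{(o)}=(v_{t_j})_{j\le J}$, we obtain
$$\frac{\|v^{(o)}\|}{2\sqrt\tau}\le\|\beta\|\le\frac{3\|v\|}{2\sqrt\tau}. \tag{8}$$
The same telescoping shows that the sum of $(\varphi_j)_tb_t$ over an initial part of a phase is at most $2\|v\|/\sqrt\tau$ in absolute value.

**The patterns.** For each offset we take two families.

1. For each $S\subseteq\{1,\dots,J\}$ of size $\min\{L,J\}$, take a $\frac12$-net of the unit sphere of $\mathbb R^S$. For each $\alpha$ in the net, let $w=\sqrt{L/2}\sum_{j\in S}\alpha_j\varphi_j$. Then $w_t^2\le\frac12$ and $\|w\|^2\le L/2$. Cut $w$ into at most $L$ consecutive pieces of norm at most 1. The nonzero pieces form a scalar pattern.
2. For each way of cutting $\{1,\dots,J\}$ into at most $L$ consecutive groups, form a ball pattern. Each window is the union of the phases in one group, and it carries the corresponding vectors $\varphi_j$.

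The total number of patterns is at most
$$L(5^L+1)\binom{J+L}{L}\le\min\big\{(12e(1+J/L))^L,\ 48^m\big\}.$$
By the AM–GM inequality, each pattern has $\prod_s\kappa_s\le(1+J/L)^L$.

**Upper estimate.** Every pattern satisfies $N(b)\le3\|v\|$. For a ball pattern, $N(b)\le\sqrt L\|\beta\|$. For a scalar pattern, an initial part of the sum $\langle w,b\rangle$ involves some complete phases and at most one incomplete phase. Hence $N(b)\le\sqrt{L/2}\,(\|\beta\|+2\|v\|/\sqrt\tau)$. In both cases the claim follows from (8) and $L\le\tau$. Also, $N\le1$ at every standard basis vector.

**Lower estimate.** For every offset and every $b$, some pattern satisfies
$$N(b)\ge\tfrac14\sqrt L\,\|\beta\|. \tag{9}$$
Assume $\beta\ne0$, let $\mu=\|\beta\|^2/L$, and call $j$ *large* if $\beta_j^2\ge\mu$. At most $L$ indices are large.

Suppose the large indices carry at least half of $\|\beta\|^2$, and choose $S$ containing them. Some net point has $|\langle\alpha,\beta\rangle|\ge\|\beta\|/(2\sqrt2)$. Its pattern has $N(b)\ge|\langle w,b\rangle|\ge\sqrt L\|\beta\|/4$.

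Otherwise, apply the cutting rule to the numbers $\beta_j^2$, with the large ones replaced by zero. The group sums $\mu_s$ are at most $2\mu$ and total at least $\|\beta\|^2/2$. The resulting ball pattern has
$$N(b)\ge\sum_s\sqrt{\mu_s}\ge\frac{\sum_s\mu_s}{\sqrt{2\mu}}\ge\frac{\sqrt L\|\beta\|}{2\sqrt2}.$$
This proves (9).

**The direct sum.** Apply Lemma 1 independently to all the patterns. Let $h_1,\dots,h_m$ be further independent $N(0,I_d/d)$ vectors. Let $Z_t$ be block diagonal, with blocks $G_t$ and $-G_t$ for every pattern, one block $\mathcal S(h_t)$, and a zero block that brings the order to $n$. For large $C_1$, the counts above show that the blocks fit.

The sequence is $(d/2)$-flat for the joint filtration. Indeed, the contributions to $\langle Z_t,X\rangle$ from different patterns and from $h_t$ are conditionally independent. Each has variance at most $2/d$ times the squared Frobenius norm of the diagonal blocks of $X$ that it involves.

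For large $C_1$, we have $48^m\cdot3m^2e^{-d/2}+2e^{-d/32}\le\frac14$. By Lemma 1 and (G1), with probability at least $\frac34$ the conclusion of Lemma 1 holds for all patterns and $\frac12\|b\|\le\|h(b)\|\le\frac32\|b\|$ for all $b$. Since $\|b\|\le2\|v\|$, the upper estimate gives (a).

For (b), the eigenvalue $\lambda_{\max}(Z(b))$ is at least $\frac12\|b\|$, and it is at least $\frac12N(b)-200\|b\|$ for every pattern. Together with (8) and (9), this gives
$$\lambda_{\max}(Z(b))\ge c\Big(\|b\|+\sqrt{L/\tau}\,\max_o\|v^{(o)}\|\Big). \tag{10}$$
Clearly $|v_1|\le\|v^{(1)}\|$. To bound $\|v\|$, let $t'$ be the first integer that is at least $t$ and congruent to 1 modulo $k$. Then
$$v_t=\theta^{t'-t}v_{t'}+\sum_{t\le i<t'}\theta^{i-t}b_i.$$
Each $t'$ arises from at most $k$ indices $t$, and each $v_{t'}$ with $t'\le m$ is an entry of one of the $L$ vectors $v^{(o)}$. Therefore $\|v\|\le\sqrt\tau\max_o\|v^{(o)}\|+k\|b\|$. Multiply by $\sqrt L/\tau$, note that $k\sqrt L/\tau\le1$, and compare with (10). This proves (b). ∎

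### Proof of Theorem 2

Take $d=C_3m$, where $C_3\ge C_1$ is an absolute integer fixed below. For large $C_0$, Lemma 2 supplies $Z_1,\dots,Z_m\in\mathbb S^n$. Put $a=c_1\sqrt{L/\tau}\le1$ and $C_2=2C_1+4$. Pad the algorithm with zero queries, so that there are $m$ rounds and the last query is zero.

**The oracle.** In round $t$, on receiving $(X_t,y_t)$, do the following.

1. Choose, by a Borel rule, a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ such that $y_t\in\operatorname{span}(u_1,\dots,u_t)$.
2. Let $E_t$ be the orthogonal projection of $Z_t$ onto $\operatorname{span}(X_1,\dots,X_t)$, and put $D_t=Z_t-E_t$.
3. Put $H_1=aI-D_1$ if $t=1$, and $H_t=\theta D_{t-1}-D_t$ otherwise.
4. Answer with $C_2^{-1}\sum_{i\le t}\langle H_i,X_t\rangle u_i$ and $C_2^{-1}\sum_{i\le t}\langle u_i,y_t\rangle H_i$.

For $y\in\mathbb R^m$, let $v_t=\langle u_t,y\rangle$, so that $\|v\|=\|y\|$, and let $b$ be given by (3). Define
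$$C_2A_-^*y=\sum_tv_tH_t=av_1I-D(b),\qquad C_2A_+^*y=C_2A_-^*y+v_mD_m.$$

**Consistency.** If $i>t$, then $\langle u_i,y_t\rangle=0$. Also $\langle H_i,X_t\rangle=0$, because both $D_{i-1}$ and $D_i$ are orthogonal to $X_t$. So the answers are those of $A_-$. For $t<m$, we have $\langle u_m,y_t\rangle=0$ and $\langle D_m,X_t\rangle=0$, so they are also those of $A_+$.

**The projections are small.** Let $\hat X_1,\dots,\hat X_m$ be the Gram–Schmidt orthonormalization of $X_1,\dots,X_m$, with $\hat X_i=0$ when no new direction appears. Both $X_i$ and $\hat X_i$ are $\mathcal F_{i-1}$-measurable. Define the $m\times m$ matrix $\Xi$ by $\Xi_{it}=\langle Z_t,\hat X_i\rangle$ for $i\le t$, and $\Xi_{it}=0$ otherwise. Then $\|E(b)\|\le\|E(b)\|_F=\|\Xi b\|$. For fixed unit vectors $x$ and $b$,
$$x^T\Xi b=\sum_tb_t\Big\langle Z_t,\sum_{i\le t}x_i\hat X_i\Big\rangle.$$
Given $\mathcal F_{t-1}$, the $t$-th term is centered Gaussian with variance at most $2b_t^2/d$. Hence $\mathbb E\exp(\lambda x^T\Xi b)\le\exp(\lambda^2/d)$ for every $\lambda$. The Chernoff bound and (G2) give
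$$\Pr(\|\Xi\|>c_1)\le2\cdot81^m\exp(-c_1^2d/16).$$
Choose $C_3$ so that this is at most $\frac14$. Fix an outcome for which $\|\Xi\|\le c_1$ and the conclusions of Lemma 2 hold.

**Norms and margins.** We have $\|D(b)\|\le(C_1+2)\|v\|$ and $\|D_m\|\le C_1+1$, so both maps are normalized. By Lemma 2(b),
$$\lambda_{\max}(D(b))\ge a|v_1|+c_1\frac{\sqrt L}{\tau}\|v\|.$$
Since $\sqrt L/\tau=1/(k\sqrt L)$, it follows that $\rho(A_-)\le-c_1/(C_2k\sqrt L)$.

For $A_+$, take $v_t=\theta^{m-t}$. Then $b$ is the last standard basis vector and $v_m=1$. Therefore $C_2A_+^*y=a\theta^{m-1}I\succeq a2^{-J}I$. Moreover, $\|y\|^2\le\tau\sum_{j\ge0}4^{-j}\le4\tau$. Thus $\rho(A_+)\ge c_12^{-J}/(2C_2k\sqrt L)$. Take $c_0=c_1/(2C_2)$. ∎

### Proof of Theorem 3

**(a)** Choose $\eta\in(0,\frac12)$, depending only on $\gamma$, with $6\eta(1+\log(C_0/\eta))\le\gamma/4$. Set
$$J=\lfloor K\rfloor,\qquad L=\Big\lfloor\min\Big\{\eta\Lambda,\frac{c_0^2}{16r^2}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac{c_0}{4r\sqrt L}\Big\rfloor.$$
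For $C_\gamma\ge2$, the hypothesis on $n$ gives $\Lambda\ge\log n/\log(2+K)\ge C_\gamma/2$. Hence $J,L,k\ge1$ when $C_\gamma$ is large and $c_\gamma$ is small. Moreover,
$$\frac{c_0K\sqrt L}{16r}\le m=JkL\le\frac{K\sqrt L}{r}. \tag{11}$$

We check the dimension requirement of Theorem 2. Put $x=K/\log n$. Then $K/\Lambda=x\log(2+x)$, so $1+K/(\eta\Lambda)\le(2+x)^2/\eta$. The function $L\mapsto L\log(C_0(1+K/L))$ is increasing, and $\Lambda\le2\log n$. Therefore
$$3L\log\big(C_0(1+J/L)\big)\le3\eta\Lambda\big(\log(C_0/\eta)+2\log(2+x)\big)\le\frac\gamma4\log n.$$
Also $L\le\log n$, $1/r\le n^{1-\gamma/2}$, $K\le n^{1/C_\gamma}$ and $n\ge2^{C_\gamma}$. For large $C_\gamma$, (11) then gives $m\le n^{1-\gamma/4}$. So Theorem 2 applies. Since $c_0/(k\sqrt L)\ge4r$ and $2^{-J}\ge\epsilon/(2r)$, its instances satisfy
$$\rho(A_-)\le-4r\le-\rho,\qquad\rho(A_+)\ge2\epsilon. \tag{12}$$

Suppose an algorithm finds an $\epsilon$-certificate $X$ within $m-2$ queries whenever $\rho(A)\le-\rho$. Append $(X,0)$ as one more query and apply Theorem 2. Then $\|A_+X\|=\|A_-X\|\le\epsilon$, which contradicts (4) and (12). Hence $T^-(n,\rho,\epsilon)\ge m-1$. For small $c_\gamma$ we have $m\ge2$, and (11) gives the claim.

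**(b)** If $\epsilon\ge n^{-p}$, then $K\le(1+2p)\log n$, so $\Lambda\ge\log n/\log(3+2p)$. Combine (a) with Theorem 1.

**(c)** Use the parameters of (a) with $\epsilon=r=\rho$ and $K=1$. Suppose an algorithm finds a solution $y$ of (1) within $m-2$ queries whenever $\rho(A)\ge\rho$. Append the query $(0,y)$ and apply Theorem 2. By (12), the algorithm succeeds on $A_+$. Then $A_-^*y=A_+^*y\succ0$, which contradicts $\rho(A_-)<0$. Hence $T^+(n,\rho)\ge m-1$. Since $\Lambda\ge\log n/\log3$, the claim follows from (11) and Theorem 1. ∎
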